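# Priors, progress, and patience: when Bayesian convergence can be straightest

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ockham's razor has been defended on the ground that it keeps inquiry on the straightest path to the truth. Can a Bayesian, whose opinions all come from one prior, follow that path when the data are random? We consider regular statistical problems. These involve independent sampling from a bounded, possibly infinite-dimensional family, with well-behaved likelihoods and polynomial metric entropy, and with answers ordered linearly in agreement with topological simplicity. A method is progressive if its expected credence in the true answer never drops by more than a given tolerance. It is cycle-free if, up to that tolerance, it never abandons an answer in expectation and then returns to it. We show (1) that all regular problems of a given order type have convergent, progressive priors, at every positive tolerance, if and only if the type is finite or $\omega$, and (2) that they all have convergent, cycle-free priors if and only if the type is finite. Non-Bayesian methods achieve both aims for every countable order type. The Bayesian failures already occur for a compact, countable set of bivariate normal means.

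## 1 Introduction

Bayesians have a ready account of Ockham's razor. A simple theory stakes its prior probability on few possibilities, so it gains on its complex rivals when one of those possibilities is realized (Jefferys and Berger 1992). That explains why a Bayesian with the usual priors prefers simple theories. It does not explain how such priors help her to find true ones.

Kelly, Genin and Lin (2016) address the latter question for idealized, propositional information. They prove that a convergent method must obey Ockham's razor if it is never to return to an opinion it has abandoned, and that every natural question can be answered without such cycles. Genin (2018), building on Genin and Kelly (2017), carries the argument over to random samples. He calls a method *progressive* if its chance of being right never drops by much, and shows that progress requires a statistical form of the razor. He also assembles progressive methods from hypothesis tests, for questions whose answers can be enumerated in order of simplicity.

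A method assembled from tests may disregard evidence until it is ready to use it. A Bayesian may not: once her prior is chosen, so is her response to every sample of every size. She does expect to make progress, since the posterior of a hypothesis rises on average over the prior conditional on that hypothesis. But that average can conceal losses in particular worlds, and expected posteriors can oscillate repeatedly even in coin tossing (Hart and Rinott 2022). Consistency theorems for Bayes factors (Chib and Kuffner 2016) concern only the limit.

The question, then, is whether one prior can be nearly straight in *every* world and at *every* sample size. We determine exactly which orders of simplicity guarantee that it can, in regular statistical problems (proposition 3). The positive half covers bounded versions of causal discovery and curve fitting. The negative half exhibits a limit on conditioning that no choice of prior removes. All proofs are in the final section.

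## 2 Statistical problems

A *world* $w$ is a distribution from which observations $X_1,X_2,\dots$ are drawn independently. The worlds in $W$ have positive densities $f_w$ with respect to a common measure. Write $\ell_w=\log f_w$, and let $K(w,u)=E_w[\ell_w-\ell_u]$ be the Kullback–Leibler divergence.

Say that $W$ is *regular* iff there are a metric $d\le1$ on $W$, a measurable function $G\ge0$, and constants $\kappa\ge1$ and $0<\beta\le1$ such that, for all worlds $u,w$:

- **R1.** $\kappa^{-2}d(w,u)^2\le K(w,u)\le\kappa^2d(w,u)^2$.
- **R2.** $|\ell_w(x)-\ell_u(x)|\le G(x)\,d(w,u)^\beta$ for all $x$, and $E_we^{G/\kappa}\le\kappa$.
- **R3.** For $0<r\le1$, at most $\exp(\kappa r^{-1/\beta})$ sets of diameter at most $r$ cover $W$.

The following families are regular, as are all their subsets:¹

- distributions on a finite set, with probabilities bounded away from zero;
- normal distributions with bounded means and with covariance eigenvalues bounded away from zero and infinity;
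- densities on a cube whose logarithms lie in a Hölder ball;
- regressions on a cube, with uniform design, standard normal noise, and regression function in a Hölder ball.

A *question* is a countable partition of $W$ into nonempty *answers*. A *method* assigns, measurably, a probability distribution over the answers to each sample of each size $n\ge0$. Let $q^w_n(A)$ be the expected credence in $A$ at sample size $n$ in world $w$. The method is a *solution* iff $q_n^w(A)\to1$ whenever $w\in A$.

A method is *Bayesian* iff its credences are the posteriors $\Pi_n$ of a single countably additive Borel prior $\Pi$ on $W$. In that case $q^w_n(S)=E_w\Pi_n(S)$ makes sense for every Borel set $S$.

## 3 Simplicity

The *frontier* of $A$ is $\overline A\setminus A$. It consists of the worlds in which $A$ is false but fits arbitrarily well. On the account of Kelly et al. (2016), one answer is simpler than another iff it lies in the other's frontier. A question is *natural* iff each answer is locally closed and has a closure that is a union of answers.

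An *Ockham order* is a linear order on the answers such that the union of the predecessors of each answer is closed. By taking intersections, the union of any initial segment is then closed. Every natural question has an Ockham order (Kelly et al. 2016, lemma 1).

A *regular problem* consists of a regular $W$, a question, and an Ockham order. From now on, "simpler" refers to that order, and one world is simpler than another iff its answer is. The *type* of the problem is the order type. As usual, $\omega$ is the type of the natural numbers and $\omega^*$ is its reverse.

**Causal discovery.** Let $W$ consist of the normal distributions on a fixed set of variables that are bounded as above and faithful to some directed acyclic graph (Spirtes et al. 2000). Ask for the Markov equivalence class. Conditional independences survive passage to a limit, so listing the classes by decreasing number of independences gives an Ockham order of finite type.

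**Polynomial degree.** Let the regression function on $[0,1]$ be a polynomial $\sum_kb_kt^k/k!$ with $|b_k|\le1$, and ask for its degree. The type is $\omega$.

Say that a problem with answers $A_0<A_1<\cdots$ is *shallow* iff, as $r\to0$, the first $o(\log(1/r))$ answers suffice to approximate every world to within $r$. Finite problems are shallow. So is the degree problem, since truncation at degree $h$ changes the function by at most $2/(h+1)!$.

## 4 Cycles and progress in chance

Reversals of opinion cannot in general be avoided in statistical inquiry (Kelly and Mayo-Wilson 2010). Two especially wasteful kinds can be. Say that a method is *$\varepsilon$-progressive* iff

$$q^w_m(A)\ge q^w_n(A)-\varepsilon\qquad\text{whenever } w\in A\text{ and } n<m.$$

Say that it is *$\varepsilon$-cycle-free* iff, for every world $w$ and every answer $A$, true or false,

$$q^w_l(A)-q^w_n(A)+q^w_m(A)\le1+\varepsilon\qquad\text{whenever } l<n<m.$$

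The left side equals 2 if the method surely accepts $A$, surely rejects it, and surely accepts it again. For a method that selects single answers, any excess over 1 is a lower bound on the chance of that pattern. Letting $m\to\infty$ shows that every $\varepsilon$-cycle-free solution is $\varepsilon$-progressive.

The next two propositions adapt arguments of Kelly et al. (2016) and Genin (2018). They set the standard against which Bayesians are to be measured.

**Proposition 1.** *If a solution to a regular problem is $\varepsilon$-progressive, and $w$ is in the frontier of answer $A$, then $q_n^w(A)\le\varepsilon$ for all $n\ge0$.*

At $n=0$, this says that a progressive Bayesian solution gives prior probability at most $\varepsilon$ to each answer that is not closed. So a prior bias toward simplicity follows from the aim of progress.

**Proposition 2.** *Every regular problem has an $\varepsilon$-cycle-free solution, for every $\varepsilon>0$.*

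Here is the main result.

**Proposition 3.** *Let $L$ be a nonempty, countable linear order type.*

1. *Every regular problem of type $L$ has an $\varepsilon$-progressive Bayesian solution for every $\varepsilon>0$ iff $L$ is finite or $\omega$.*
2. *Every regular problem of type $L$ has an $\varepsilon$-cycle-free Bayesian solution for every $\varepsilon>0$ iff $L$ is finite.*

The next two sections state sharper forms of its two directions.

## 5 When conditioning is straightest

**Proposition 4.** *Consider a regular problem with answers $A_0<A_1<\cdots$, of finite type or of type $\omega$. For each $0<\varepsilon<1/2$ there is a countably supported prior such that, in every world, with true answer $A_i$:*

- *(a) $\Pi_n(A_i)\to1$ almost surely.*
- *(b) With chance at least $1-\varepsilon$, the answers more complex than $A_i$ never have total posterior above $\varepsilon$.*
- *(c) For each $n$, the chance that $\Pi_n(A_i)>\varepsilon$ and yet $\Pi_m(A_i)<1-\varepsilon$ for some $m\ge n$ is at most $\varepsilon$.*

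*If the problem is shallow, the prior can be chosen to satisfy also:*

- *(d) For each $n$, with chance at least $1-\varepsilon$, some answer has posterior at least $1-\varepsilon$ at $n$, and the answers simpler than it have total posterior at most $\varepsilon$ at every $m\ge n$.*

*The prior is therefore $2\varepsilon$-progressive and, in the shallow case, $3\varepsilon$-cycle-free.*

Nothing is assumed about the shapes or dimensions of the answers. Nor is the truth assumed to keep any minimum distance from simpler answers, so the causal example needs no strong faithfulness assumption. The sample size in (c) and (d) is arbitrary, but fixed in advance of the data.

The prior is spread over successively finer finite nets, a device familiar from Ghosal, Ghosh and van der Vaart (2000). Each net point pays a toll in log prior probability, and the posterior favors points that nearly minimize toll plus expected misfit, as in Barron and Cover (1991). Complex points are kept away from simpler answers, in the spirit of the non-local priors of Johnson and Rossell (2010).

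Two further ideas are needed. First, the tolls can be arranged so that, once a simpler answer has been overtaken, refining the net does not bring it back (lemma 5). Second, the posterior can waver while one answer overtakes another, and that must not show up in its expectation. We prove that, whatever the prior, the odds between separated hypotheses are unlikely to be moderate at any given large sample size (lemma 4).

## 6 When it is not

In this section the observations are bivariate normal with identity covariance, and each world is identified with its mean. Every bounded set of means is regular.

**Proposition 5.** *There are $\varepsilon_0>0$, a compact, countable $W\subset\mathbb R^2$, and three natural questions on $W$, with Ockham orders of types $\omega$, $\omega+1$ and $1+\omega^*$, such that the first has no $\varepsilon_0$-cycle-free Bayesian solution and the other two have no $\varepsilon_0$-progressive Bayesian solution.*

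Suppose that a Bayesian gives great weight to the origin and tiny weight to a point $z$. In the world $z/2$, the log likelihood ratio between them is a random walk without drift. However tiny the weight, noise alone eventually puts $z$ ahead about half of the time. Move the world slightly toward the origin, and that lead is first gained and then lost.

She can prevent this only by giving enough weight to points that fit $z/2$ better. In the example, those points raise the same difficulty again, closer to the origin. So her weights cannot fall off arbitrarily fast. But long chains of simpler answers, placed off to one side, force them to fall off faster than any prescribed rate. A non-Bayesian simply waits until those chains have been sorted out.

For orders with no simplest answer there is a more elementary obstacle: the razor pushes probability down the order forever, and countable additivity leaves it nowhere to go.²

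**Proposition 6.** *There are regular problems about a normal mean, of types $\omega^*$ and $\omega^*+\omega$, that have no $\varepsilon$-progressive Bayesian solution for sufficiently small $\varepsilon$.*

## 7 Patience

Kelly et al. (2016, proposition 14) also show that minimizing reversals requires *patience*: one must not choose between equally simple answers before the evidence does. The priors of proposition 4 are impatient, since they start out nearly certain of $A_0$. Sometimes that is unavoidable.

**Proposition 7.** *For each $0<\alpha<1/2$ there are $\varepsilon>0$ and a question about a coin with three possible biases, having two answers, both closed, such that every $\varepsilon$-progressive prior gives one answer probability greater than $1-\alpha$.*

A non-Bayesian can divide her credence evenly until the sample is large enough to identify the bias with chance $1-\varepsilon$. She is both patient and progressive. A Bayesian must choose between the two.

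## 8 Conclusion

For finite questions about regular models, straightest convergence in the cycle sense both requires a simplicity-biased prior and is attained by one. For questions of type $\omega$, the same is true of progress. No other order type carries that guarantee, although non-Bayesian methods succeed for all of them.

Proposition 3 classifies order types, and a particular problem of a bad type may still have straight priors. We have not characterized those problems, or treated unbounded parameter spaces. The priors constructed here are also very strongly biased, and we make no claim that they converge at the best possible rate.

## Notes

1. Take $d$ to be a multiple of the Euclidean distance between parameters, or of the $L^2$ distance between log densities or regression functions. On a Hölder ball, the supremum distance is bounded by a multiple of a power of the $L^2$ distance, which gives R2.
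2. Infinite descending orders also make trouble for conditioning on well-founded plausibility orders (Baltag, Gierasimczuk and Smets 2019). The first two questions of proposition 5 are well-ordered.

## Proofs and Lemmas

Throughout, $C$ denotes a positive constant that depends only on $\kappa$ and $\beta$, and may change from line to line. By R2, $|\ell_u-\ell_v|\le G$ and $E_wG\le\kappa^2$.

**Proof (proposition 1).** By R1 and Pinsker's inequality, $q_n^w(A)$ is continuous in $w$. Suppose that $q^w_n(A)>\varepsilon$. Since $A$ is false in $w$, there is $m>n$ with $q^w_m(A)<q^w_n(A)-\varepsilon$. The same inequality holds in nearby worlds, and some of them are in $A$. Contradiction. □

### Posteriors under an arbitrary prior

Put $\gamma=\beta^2/5$ and $\tau=4+8\kappa$. In world $w$, define

$$\Xi_n=\sup_{\theta\in W}\Big|\sum_{i\le n}(\ell_w-\ell_\theta)(X_i)-nK(w,\theta)\Big|.$$

**Lemma 1.** *For $n\ge1$, $P_w(\Xi_m>m^{1-\gamma}\text{ for some }m\ge n)\le C/n$ and $E_w\Xi_n\le Cn^{1-\gamma}$.*

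**Proof (lemma 1).** By R3, there is an $n^{-\beta/3}$-net with at most $\exp(\kappa n^{1/3})$ points. Apply Bernstein's inequality for subexponential variables. Except with chance $Ce^{-\sqrt n/C}$, the deviation at each net point is at most $n^{3/4}$, and $\sum_{i\le n}G(X_i)\le2\kappa^2n$. Then R2 gives $\Xi_n\le n^{3/4}+3\kappa^2n^{1-\beta^2/3}$, which is at most $n^{1-\gamma}$ for large $n$. Summing the exceptional chances gives the first claim. The second follows by Cauchy–Schwarz, since $E_w\Xi_n^2\le Cn^2$. □

**Proof (proposition 2).** The finite case follows from proposition 4, whose proof does not use this one. So suppose that there are infinitely many answers, and fix any enumeration of them. To *suspend* is to divide credence evenly among the first $\lceil2/\varepsilon\rceil$.

Let $\hat w_n$ be the first point of a countable dense set whose log likelihood is within 1 of the supremum. Put $\rho_n=\kappa\sqrt{2n^{-\gamma}}$, and call $\hat w_n$ *accurate* iff $d(\hat w_n,w)\le\rho_n$. It is accurate whenever $\Xi_n\le n^{1-\gamma}$. Suspend until a sample size after which, with chance at least $1-\varepsilon/2$, all estimates are accurate.

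From then on, record the estimates. Call a set *excluded* once some recorded $\hat w_n$ is farther than $\rho_n$ from it. Give full credence to the current answer until it is excluded. When there is no current answer, adopt the first answer that is not excluded but the union of whose Ockham predecessors is, and suspend if there is none. If two recorded estimates satisfy $d(\hat w_n,\hat w_m)>\rho_n+\rho_m$, erase the record and the current answer.

Almost surely, only finitely many estimates are inaccurate. Each erasure removes one of them, and each recorded one eventually causes an erasure. So the record is eventually permanent and accurate. Thereafter the true answer is never excluded, and it eventually qualifies for adoption. If a false answer $A$ is adopted, then $w$ lies outside the closed union of $A$ and its predecessors, so $A$ is eventually excluded. Hence the method converges to the truth.

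If all estimates are accurate, each answer is held over at most one interval of sample sizes. The alternating sum of three credences is then at most $1+\varepsilon/2$. It is always at most 2, so its expectation is at most $1+\varepsilon$. □

**Lemma 2.** *Let $Y=\ell_u-\ell_v$, let $X,X'$ be independent observations, and let $S=G(X)+G(X')$. In every world $w$,*

$$2\operatorname{Var}_wY\ \ge\ E_w\big[e^{-S}(Y(X)-Y(X'))^2\big]\ \ge\ d(u,v)^\tau/C.$$

**Proof (lemma 2).** The first inequality is clear. Write $d=d(u,v)>0$ and $D=Y(X)-Y(X')$. Under $P_u\times P_v$, the mean of $D$ is $K(u,v)+K(v,u)\ge2d^2/\kappa^2$. Also $|D|\le S$, and $E[S;S>t]\le2\kappa^3e^{-t/(2\kappa)}$. Choose $e^t=(2\kappa^5/d^2)^{2\kappa}$. Then $E[|D|;S\le t]\ge d^2/\kappa^2$, so $E[D^2;S\le t]\ge d^4/\kappa^4$.

On $\{S\le t\}$, the density of $P_u\times P_v$ with respect to $P_w\times P_w$ is at most $e^S\le e^{2t}e^{-S}$. So the middle term is at least $e^{-2t}d^4/\kappa^4\ge d^\tau/C$. □

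The next proof compares two expressions for the gap between fit to old data and fit to new data. The identity behind it is a one-observation relative of the one in Aminian et al. (2021).

**Lemma 3.** *Let $\delta=\gamma\beta/(2\kappa\tau)$. For every prior $\mu$, every world $w$, and $n\ge1$, the posteriors satisfy $E_w\|\mu_{n+1}-\mu_n\|_1\le Cn^{-\delta}$.*

**Proof (lemma 3).** Let $X=X_{n+1}$, and let $X'$ be an independent copy. Let $\mu^X$ and $\mu^{X'}$ be the results of updating $\mu_n$ on each. Put

$$h(\theta)=(\ell_\theta-\ell_w)(X)-(\ell_\theta-\ell_w)(X'),\qquad I=E_w\int h\,d(\mu^X-\mu^{X'}).$$

Exchanging $X$ and $X'$ gives $I=2E_w\int h\,d\mu_{n+1}$. The posterior $\mu_{n+1}$ is symmetric in $X_1,\dots,X_{n+1}$ and independent of $X'$. Therefore

$$I=2E_w\int\Big[\frac1{n+1}\sum_{i\le n+1}(\ell_\theta-\ell_w)(X_i)+K(w,\theta)\Big]d\mu_{n+1}\le\frac{2E_w\Xi_{n+1}}{n+1}\le Cn^{-\gamma}.$$

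For $0\le t\le1$, let $\mu^t$ be the probability proportional to $e^{th}\mu^{X'}$. The derivative of $\int h\,d\mu^t$ is $\operatorname{Var}_{\mu^t}h$. Since $d\mu^t/d\mu_n\ge e^{-S}$, that variance is at least $e^{-S}\operatorname{Var}_{\mu_n}h$. Write the last variance as half the mean squared difference between two independent draws, and apply lemma 2. The result is

$$E_w\iint d(\theta,\theta')^\tau\,d\mu_n\,d\mu_n\le CI\le Cn^{-\gamma}.$$

Let $J=\iint d(\theta,\theta')^\beta\,d\mu_n\,d\mu_n$. By Jensen's inequality, $E_wJ\le Cn^{-\gamma\beta/\tau}$. With $\bar f=\int f_\theta\,d\mu_n$, condition R2 gives

$$\|\mu_{n+1}-\mu_n\|_1\le\iint\frac{|f_\theta(X)-f_{\theta'}(X)|}{\bar f(X)}\,d\mu_n\,d\mu_n\le e^{2G(X)}J.$$

The left side is also at most 2, so it is at most $2e^{G(X)/\kappa}J^{1/(2\kappa)}$. Take expectations, using the independence of $X$ and $J$. □

**Lemma 4.** *Let $\mu,\nu$ be nonzero finite measures on $W$, whose supports are finite and at distance at least $s>0$. Let*

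$$Z_n=\log\frac{\int\prod_{i\le n}f_\theta(X_i)\,d\mu}{\int\prod_{i\le n}f_\theta(X_i)\,d\nu}.$$

*For every $w$, $n\ge2$ and $M\ge1$, we have $P_w(|Z_n|\le M)\le CMs^{-3\tau/2}n^{-\delta/4}$.*

**Proof (lemma 4).** Let $j=\lfloor n^{\delta/2}\rfloor$. Given the first $n-j$ observations, draw $b$ from the posterior $\mu_{n-j}$ and $a$ from $\nu_{n-j}$, independently of the later observations. By lemma 3,

$$E\Big|\frac{d\mu_n}{d\mu_{n-j}}(b)-1\Big|=E_w\|\mu_n-\mu_{n-j}\|_1\le Cn^{-\delta/2},$$

and likewise for $\nu$ and $a$. So, except with chance $Cn^{-\delta/2}$, both densities lie in $[1/2,3/2]$. In that case, Bayes' rule gives

$$\Big|Z_n-Z_{n-j}-\sum_{i=n-j+1}^n(\ell_b-\ell_a)(X_i)\Big|\le2.$$

Condition on $a$, $b$ and the first $n-j$ observations. The $j$ summands are independent and identically distributed. Their variance is at least $s^\tau/C$, by lemma 2, and their third absolute central moment is at most $C$. By the Berry–Esseen theorem, their sum falls in a given interval of length $2M+4$ with chance at most $CMs^{-3\tau/2}j^{-1/2}$. □

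### Construction of the prior

Fix $\sigma>0$ such that

$$\sigma\Big(1+\frac2\gamma+\frac{3\tau}{2\beta}\Big)\le\frac\delta8.\tag{1}$$

Put $p=12/\sigma$ and $\lambda=1/(5\kappa^2)$. Then $p\gamma\ge22$ and $p/2>1/\beta$.

Let $D_i=A_0\cup\dots\cup A_i$, with $A_i$ empty beyond the last answer, if there is one. Choose a nonincreasing, positive integer-valued function $H$ such that $H(R)\to\infty$ and $H(R)=o(\log(1/R))$ as $R\to0$. In the shallow case, choose it so that every world is within $R/2$ of a point of $D_{H(R)}$.

Starting from a small $R_1>0$, define for $g\ge1$:

$$h_g=H(R_g),\qquad r_g=\tfrac14R_g(\lambda/2)^{h_g},\qquad R_{g+1}=\tfrac12\lambda^2r_g,\qquad\Lambda_g=r_g^{-p}.$$

Build *generation* $g$ as follows. For $0\le i\le h_g$, let $t_i=r_g(2/\lambda)^i$. Use R3 to choose a $t_i$-net inside $\{\theta\in A_i:d(\theta,D_{i-1})\ge t_i\}$, or inside $A_0$ if $i=0$. Let $\Theta_g$ be the union of these nets.

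By induction on $i$, each point of $D_i$ is within $2t_i$ of a point of $\Theta_g\cap D_i$. Indeed, a point of $D_i$ that is not covered by the $i$th net is within $t_i$ of $D_{i-1}$, and $t_i+2t_{i-1}\le2t_i$. Since $2t_{i-1}=\lambda t_i$, we obtain:

- **N1.** Each world in $D_{h_g}$ is within $R_g$ of a point of $\Theta_g$. In the shallow case, every world is.
- **N2.** If $b\in\Theta_g$ and world $a$ is simpler than $b$, then $d(a,b)\ge r_g$, and some $a'\in\Theta_g$ simpler than $b$ has $d(a,a')\le\lambda d(a,b)$.

We have $|\Theta_g|\le(h_g+1)\exp(\kappa r_g^{-1/\beta})$. Also, $\log r_g/\log R_g\to1$ uniformly in $g$ as $R_1\to0$. So for small $R_1$, and all $g\ge1$,

$$4\Lambda_g\le\Lambda_{g+1}\le\Lambda_g/r_g,\qquad\log(2^g|\Theta_g|)\le\Lambda_g^{1/2}.\tag{2}$$

Moreover, $\sup_gh_gr_g\to0$ as $R_1\to0$.

Generation 0 consists of one point $\theta_0\in A_0$, with *toll* $c(\theta_0)=0$. For $g\ge1$, a point $\theta\in\Theta_g\cap A_i$ has toll

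$$c(\theta)=\Lambda_g(1+ir_g)\le2\Lambda_g.$$

Call these points *atoms*, counting occurrences in different generations separately. The prior gives an atom of generation $g$ probability proportional to $e^{-c(\theta)}/(2^g|\Theta_g|)$.

Fix a world $w$, and write $K(\theta)$ for $K(w,\theta)$. For $n\ge1$, let $V_n$ be the minimum of $c(\theta)+nK(\theta)$ over the atoms. Comparison with $\theta_0$ gives $V_n\le\kappa^2n$. Call $\theta$ a *contender at $n$* iff

$$c(\theta)+nK(\theta)\le V_n+4n^{1-\gamma}.$$

The contenders at $n$ form a finite set that does not depend on the data.

**Lemma 5.** *Let $R_1$ be sufficiently small, and let $b$ be a contender at $n$. Then:*

1. *$b$ is not more complex than $w$.*
2. *Suppose that $b$ is in the true answer, or that the problem is shallow. If $a$ is simpler than $b$ and is a contender at some $m\ge n$, then $K(a)\ge K(b)+n^{-\sigma}$.*

**Proof (lemma 5).** Both claims are trivial for $b=\theta_0$. Let $b$ have generation $g\ge1$, and write $r=r_g$. Since $\Lambda_g\le c(b)\le5\kappa^2n$, we have $n\ge r^{-p/2}$. Hence $r^6\ge n^{-\sigma}$, and $4m^{-\gamma}\le r^{10}$ for $m\ge n$. So if $\theta$ is a contender at $m\ge n$, and $\theta'$ is any atom, then

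$$c(\theta)+mK(\theta)\le c(\theta')+mK(\theta')+mr^{10}.\tag{3}$$

We claim that every world $a$ simpler than $b$ satisfies

$$d(w,a)\ge\lambda d(w,b)\qquad\text{and}\qquad d(w,a)\ge\lambda r/2.\tag{4}$$

Write $s=d(w,b)$, and suppose that $d(w,a)<\lambda s$. Then $r\le d(a,b)\le2s$. The atom $a'$ supplied by N2 has a smaller toll than $b$, and $d(w,a')\le3\lambda s$. By R1,

$$K(b)-K(a')\ge(\kappa^{-2}-9\kappa^2\lambda^2)s^2\ge r^2/(8\kappa^2)>r^{10},$$

contrary to (3). That proves the first inequality. The second follows because $r\le d(a,b)\le(1+1/\lambda)d(w,a)$. Since (4) fails for $a=w$, part 1 is proved.

For part 2, N1 gives $z\in\Theta_{g+1}$ with $d(w,z)\le R_{g+1}\le\lambda d(w,a)$. (If $b$ is in the true answer, N1 applies because $w\in D_{h_g}\subseteq D_{h_{g+1}}$.) So $K(z)\le K(a)/2$. Also $K(a)\ge\lambda^2r^2/(4\kappa^2)\ge4r^{10}$. Comparing $a$ with $z$ in (3) yields

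$$mK(a)\le4\big(c(z)-c(a)\big).\tag{5}$$

Suppose that $a$ has generation greater than $g$. Then $c(a)\ge\Lambda_{g+1}$, so $mK(a)\le4h_{g+1}r_{g+1}\Lambda_{g+1}$. By (4), $K(b)\le\kappa^4\lambda^{-2}K(a)$. Comparing $a$ with $b$ in (3), and using (2), we get

$$\Lambda_{g+1}\le c(a)\le c(b)+mK(b)\le\big(\tfrac12+4\kappa^4\lambda^{-2}h_{g+1}r_{g+1}\big)\Lambda_{g+1},$$

which is impossible for small $R_1$.

So $a$ has generation at most $g$, and therefore $c(b)-c(a)\ge r\Lambda_g$. By (5) and (2),

$$n\le m\le8\Lambda_{g+1}/K(a)\le32\kappa^2\lambda^{-2}r^{-3}\Lambda_g\le r^{-4}\Lambda_g.$$

Finally, compare $b$ with $a$ in (3), at sample size $n$:

$$K(a)-K(b)\ge r\Lambda_g/n-r^{10}\ge r^5-r^{10}\ge r^6\ge n^{-\sigma}.\qquad\square$$

**Proof (proposition 4).** All estimates for large $n$ below, apart from the convergence in (a), are uniform in $w$ and in sufficiently small $R_1$. We choose $R_1$ last.

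*Only contenders matter.* Suppose that $\Xi_n\le n^{1-\gamma}$. Multiply each atom's unnormalized prior weight by its likelihood relative to $w$. The non-contenders have total weight at most $2\exp(-V_n-3n^{1-\gamma})$. An atom attaining $V_n$ has toll at most $\kappa^2n$, so by (2) its weight is at least $\exp(-\kappa\sqrt n-V_n-n^{1-\gamma})$. Hence, for large $n$,

$$\Pi_n(\text{non-contenders at }n)\le\exp(-n^{1-\gamma}).\tag{6}$$

*Convergence.* Let $w\in A_i$. For each $g$ with $h_g\ge i$, N1 shows that every contender at $n$ has $K(\theta)\le2\Lambda_g/n+\kappa^2R_g^2+4n^{-\gamma}$. So the contenders converge to $w$, and eventually none is in the closed set $D_{i-1}$. None is ever more complex than $w$. Lemma 1 and (6) now give (a).

*Three likely events.* Fix a large $n$, and put $M=n^{2\sigma/\gamma}\le n^{1-\gamma}$. Let $S_A$ be the set of contenders at $n$ in answer $A$, and let $S_{<A}$ be the set of those in simpler answers. Call $A$ *eligible* iff $S_A\ne\varnothing$ and either $A$ is true or the problem is shallow. Since $K$ takes values in $[0,\kappa^2]$, lemma 5 shows that at most $\kappa^2n^\sigma+1$ answers are eligible.

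Say that $A$ *leads* iff $\Pi_n(S_{<A})\le e^{-M}\Pi_n(S_A)$. Let $\Xi'_k$ be $\Xi_k$ computed from $X_{n+1},\dots,X_{n+k}$. Consider the events:

- **E1.** $\Xi_m\le m^{1-\gamma}$ for all $m\ge n$.
- **E2.** Each eligible $A$ either leads or has $\Pi_n(S_A)\le e^{-M}$.
- **E3.** $2\Xi'_k-kn^{-\sigma}\le M/2$ for all $k\ge1$.

Each has chance tending to 1. For E1, that is lemma 1.

For E2, an answer with $S_{<A}=\varnothing$ leads trivially. Otherwise, $|K(a)-K(b)|\le\kappa^2d(a,b)^\beta$ and lemma 5 show that $S_A$ and $S_{<A}$ are at distance at least $n^{-\sigma/\beta}/C$. Apply lemma 4 to the restrictions of the prior to these two sets, and sum over the eligible answers. By (1), the chance of failure is at most $Cn^{-\delta/8}$.

For E3, let $k_0=\lceil(2n^\sigma)^{1/\gamma}\rceil\le C\sqrt M$. By lemma 1, the left side is nonpositive for all $k\ge k_0$, except with chance $C/k_0$. For $k<k_0$, it is at most $2\sum_{j\le k_0}(G(X_{n+j})+\kappa^2)$. By Markov's inequality, that exceeds $M/2$ with chance at most $C/\sqrt M$.

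*Leads are permanent.* Assume E1–E3. Suppose that $A$ is eligible, leads, and has $\Pi_n(S_A)\ge1/2$. Let $B$ be the set of atoms simpler than $A$ that are contenders at some $m\ge n$. By (6), $\Pi_n(B)\le2e^{-M}$. For $a\in B$ and $b\in S_A$, lemma 5 and E3 give

$$\sum_{j=n+1}^{n+k}(\ell_a-\ell_b)(X_j)\le2\Xi'_k-kn^{-\sigma}\le M/2.$$

So $\Pi_m(B)\le4e^{-M/2}$ for all $m\ge n$. Adding the non-contenders,

$$\Pi_m(\text{answers simpler than }A)\le5e^{-M/2}\qquad\text{for all }m\ge n.\tag{7}$$

For (c), suppose that $\Pi_n(A_i)>\varepsilon>2e^{-M}$. By (6) and E2, $A_i$ is eligible and leads. No contender is more complex, so $\Pi_n(S_{A_i})\ge1-2e^{-M}$. By (6), (7) and lemma 5, $\Pi_m(A_i)\ge1-6e^{-M/2}$ for all $m\ge n$.

For (d), every answer with a contender is eligible, and the simplest of them leads. Let $A$ be the most complex one that leads. By (6) and E2, $\Pi_n(S_A)\ge1-(\kappa^2n^\sigma+3)e^{-M}$, and (7) applies.

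*Small samples.* Choose $N$, independently of $R_1$, so large that the preceding arguments give (c) and (d) for all $n\ge N$. By lemmas 1 and 5 and (6), we may also assume that the bound in (b) holds for all $n\ge N$ with chance at least $1-\varepsilon/2$.

Before $N$, the posterior odds against $\theta_0$ are at most $\exp(-\Lambda_1+\sum_{j\le N}G(X_j))$. Choose $R_1$ so small that this is at most $\varepsilon$ with chance at least $1-\varepsilon/2$. That completes (b). For $n<N$, it also gives (d), with answer $A_0$, and (c) when $i>0$. When $i=0$, (c) follows from (b).

*Consequences.* Outside the event in (c), $\Pi_n(A_i)-\Pi_m(A_i)\le\varepsilon$. So the prior is $2\varepsilon$-progressive.

For cycles, apply (d) at $l$ and at $n$. With chance at least $1-2\varepsilon$, it supplies answers $A'$ and $A''$, and necessarily $A'\le A''$. Take any answer $A$. If $A\ne A'$, then $\Pi_l(A)\le\varepsilon$. If $A=A'=A''$, then $\Pi_n(A)\ge1-\varepsilon$. If $A=A'<A''$, then $\Pi_m(A)\le\varepsilon$. In each case $\Pi_l(A)-\Pi_n(A)+\Pi_m(A)\le1+\varepsilon$. So the expectation is at most $1+3\varepsilon$. □

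### The counterexamples

Worlds are now normal means in $\mathbb R^2$, and distances are Euclidean. In world $w$, the vector $\xi=\sqrt n(\bar X_n-w)$ is standard normal, and the likelihood of $\theta$ relative to $w$ is

$$\exp\big(\sqrt n\langle\theta-w,\xi\rangle-n|\theta-w|^2/2\big).\tag{8}$$

Note that $P(|\xi|\le2)>1/2$ and $P(|\xi|\le3)>0.98$.

**Lemma 6.** *Let $\Pi$ be an $\varepsilon$-progressive Bayesian solution, and put $\varepsilon'=2e^8\varepsilon$. If $w$ is in the frontier of answer $A$, and $0<r\le1$, then*

$$\Pi\{\theta\in A:|\theta-w|\le r\}\le\varepsilon'\int e^{-|\theta-w|^2/(4r^2)}\,d\Pi.$$

**Proof (lemma 6).** Take $n$ with $r^{-2}\le n\le2r^{-2}$, and suppose that $|\xi|\le2$. Then (8) is at least $e^{-4}$ when $|\theta-w|\le r$. It is at most $e^4e^{-|\theta-w|^2/(4r^2)}$ everywhere, because $2t-t^2/2\le4-t^2/4$. Apply proposition 1. □

Define an *$(m,\eta)$-cluster* in a disc of center $u$ and radius $\rho$, by recursion on $m$. If $m=0$, it is $\{u\}$. Otherwise, choose $r<\min(\rho,1)$ with $e^{-\rho^2/(4r^2)}\le\eta/2$. Within distance $r$ of $u$, choose a sequence of disjoint closed discs that omit $u$ and converge to it. Put an $(m-1,2^{-l-2}\eta)$-cluster in the $l$th disc, for $l\ge1$, and add $u$.

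The point $u$ is the *root*, and has *rank* $m$. Clusters are countable and compact. For $j\le m$, the closure of the points of rank $j$ is the set of points of rank at least $j$.

Given a horizontal segment and an odd $N\ge3$, let $u_1,\dots,u_N$ be equally spaced from its right end to its left end, with spacing $s$. A *comb* consists of a $(j,e^{-2N})$-cluster $\Gamma_j$ in the disc of radius $s/3$ about each $u_j$. Its *right half* consists of the clusters with $j\le(N+1)/2$. The remaining clusters, its *left half*, lie to the left of the segment's midpoint.

**Lemma 7.** *There is an absolute constant $0<\varepsilon_0<1/5$ with the following property. Given a horizontal segment and $\rho,\eta>0$, let $N$ be odd and sufficiently large. Suppose that $W$ contains a comb with $N$ clusters on that segment, and no other world within $\rho$ of the segment. Suppose that two points of the comb share an answer iff they have the same rank. Then every $\varepsilon_0$-progressive Bayesian solution gives the right half prior probability at most $\eta$.*

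**Proof (lemma 7).** Let $c_0=1+\sum_{l\in\mathbb Z}\exp\big(l+1-(|l|-\frac13)_+^2/4\big)$. Choose $\varepsilon_0$ so that $\varepsilon'=2e^8\varepsilon_0<1/(4c_0)$.

We first show that each $(m,\zeta)$-cluster $\Gamma$ used in building the comb, with root $u$, satisfies

$$\Pi(\Gamma)\le2\Pi(u)+\zeta.\tag{9}$$

That is clear for $m=0$. For $m>0$, the point $u$ is in the frontier of the answer containing the roots of its immediate subclusters. By lemma 6, those roots have total probability at most $\frac14(\Pi(\Gamma)+\zeta/2)$. By induction,

$$\Pi(\Gamma)-\Pi(u)\le\tfrac12\big(\Pi(\Gamma)+\zeta/2\big)+\zeta/4,$$

which is (9).

Now let $\pi_j=\Pi(\Gamma_j)$, and let $i$ maximize $e^{-j}\pi_j$. Suppose that $e^{-i}\pi_i>e^{-N}$. Then $i<N$ and $\pi_i>e^{-N}$, so $\Pi(u_i)\ge\pi_i/4$ by (9). For large $N$, we have $s\le1$ and $e^{-\rho^2/(4s^2)}\le e^{-N}$. The world $u_{i+1}$ is in the frontier of the answer containing $u_i$. Lemma 6, with $r=s$, gives

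$$\frac{\pi_i}4\le\varepsilon'\Big(e^{-N}+\sum_je^{j-i}\pi_i\,e^{-(|j-i-1|-1/3)_+^2/4}\Big)\le\varepsilon'c_0\pi_i.$$

Contradiction. So $\pi_j\le e^{j-N}$ for all $j$, and the right half has probability at most $Ne^{(1-N)/2}$. □

Identify real numbers with points on the horizontal axis, and let $o$ be the origin. For $k\ge2$, let $x_k=2^{-k}$, and define

$$T_2=\{1/4\},\qquad T_{k+1}=\{z/2-\Delta:\ z\in T_k,\ \Delta=0\text{ or }\Delta=2^{-l}\text{ for an integer }l\ge2k+2\}.$$

By induction, $T_k$ is a countable, compact subset of $(\frac34x_k,x_k]$. It is well-ordered, since a sum of two well-ordered sets of reals is well-ordered. Put

$$T=\bigcup_kT_k,\qquad U=\{z\in\mathbb R^2:|z|\le4,\ z_1\le\tfrac32|z|^2\}.$$

The set $U\cup T$ is compact, and each $T_k$ is clopen in it. In a world $w\in[0,1/4]$, the likelihood of $z\in U$ relative to $o$ is at most

$$\exp\big(\sqrt n|z||\xi|-n|z|^2/8\big)\le e^{2|\xi|^2}.\tag{10}$$

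For $z\in T$, that relative likelihood is

$$\exp\big(\sqrt n\,z\xi_1+nz(w-z/2)\big).\tag{11}$$

**Lemma 8.** *For each $k\ge2$ there is $\eta_k>0$ with the following property. Let $2\le j\le k$, and let $\Pi$ be any prior on $U\cup T$ such that*

$$\Pi(o)\ge\frac1k,\qquad\Pi\{0<|z|<1/k\}\le e^{-25}\Pi(o),\qquad\Pi(T_j)\ge\frac1k,\qquad\Pi\Big(\bigcup_{l>k}T_l\Big)\le\eta_k.$$

*Then there are $w\in T$ with $w\le x_j$, and sample sizes $m>n>k$, such that $q^w_n(T)>0.4$ and $q_m^w(\{o\})>0.9$.*

**Proof (lemma 8).** Otherwise, there are counterexamples $\Pi^{(i)}$, all with the same $j$, whose mass on $\bigcup_{l>k}T_l$ tends to zero. Pass to a weak limit $\Pi^*$. Let $F=T_2\cup\dots\cup T_k$. Then $\Pi^*$ is concentrated on $U\cup F$, and $\Pi^*(T_j)\ge1/k$. Since $F$ is countable and well-ordered, it has a least point $z$ of positive $\Pi^*$-mass, and $z\le x_j$.

In world $z/2$, the likelihood of $z$ relative to $o$ is $e^{\sqrt nz\xi_1}$. By (10), the $\Pi^*$-posterior of $F$ tends to 1 for each fixed $\xi$ with $\xi_1>0$. So its expectation exceeds $0.4$ at some $n>k$. By continuity, the same is true in some world $w=z/2-\Delta\in T$ with $\Delta>0$. Fix that $w$ and $n$. Since $F$ is clopen and the likelihood is continuous and positive, weak convergence and bounded convergence give $q_n^w(F)>0.4$ under $\Pi^{(i)}$, for all large $i$.

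Now bound the $\Pi^{(i)}$-posterior odds against $o$ at a later sample size $m$, in the same world, on the event $|\xi|\le3$.

- The points of $U$ with norm strictly between $0$ and $1/k$ contribute at most $e^{-25}e^{18}<0.01$.
- The points of $U$ with norm at least $1/k$, and the points of $T$ greater than $z-\Delta$, have relative likelihoods tending uniformly to zero, by (10) and (11). Since $\Pi^{(i)}(o)\ge1/k$, we can fix $m>n$, independently of $i$, so that they contribute at most $0.01$.
- The remaining points lie in $\bigcup_{l>k}T_l$ or in the closed, $\Pi^*$-null set $F\cap[0,z-\Delta]$. Their $\Pi^{(i)}$-mass tends to zero, and their relative likelihoods at $m$ are bounded. So they contribute at most $0.01$ for large $i$.

Hence $q^w_m(\{o\})>0.98/1.03>0.9$ for large $i$. Contradiction. □

**Proof (proposition 5).** *The worlds.* For $k\ge2$, let $y_k=\sqrt{x_k}$. Place a comb with $N_k\ge k$ clusters on the segment from $(-4\sqrt{y_k},y_k)$ to $v_k=(x_k,y_k)$, lying within $x_k/10$ of it. These neighborhoods of the segments are disjoint, miss the horizontal axis, and are contained in $U$. The numbers $N_k$ are chosen below.

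Let $W$ consist of $o$, $T$ and the combs. It is countable. It is compact because the combs and the sets $T_k$ converge to $o$. For use in proposition 3, we also allow any of the *extra* worlds $(-3-1/l,0)$, $l\ge1$, to be added as singleton answers.

*The questions.* For $1\le j\le N_k$, let $A_{k,j}$ consist of the points of rank $j$ in comb $k$. Let $A_{k,0}$ consist of its points of rank 0, together with $T_k$.

1. The first question lists $\{o\}$, and then $A_{k,N_k},\dots,A_{k,1},A_{k,0}$ for $k=2,3,\dots$ in turn. Its type is $\omega$.
2. The second merges all the $A_{k,0}$ into one answer, which is put last. Its type is $\omega+1$.
3. The third has $\{o\}$ first, and then the answers $\bigcup_kA_{k,j}$, with higher rank counted as simpler. Its type is $1+\omega^*$.

By the description of closures in a cluster, these are Ockham orders and the questions are natural. Let $\Pi$ be an $\varepsilon_0$-progressive Bayesian solution to any of them.

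*The combs make the probability of $T_k$ small.* For $k\ge5$, put $\zeta_k=2^{-k}\min_{2\le l<k}\eta_l$, with $\eta_l$ from lemma 8. We choose the combs, independently of $\Pi$, so that $\Pi(T_k)\le\zeta_k$.

The squared distance from $v_k$ to a point of $T_k$ is at most $y_k^2+x_k^2/16$. Call a world *exceptional* iff it is in the right half of a comb of index at least $k-3$. Every non-exceptional world outside $T_k$ has squared distance at least $y_k^2+x_k^2/4$ from $v_k$:

- For $o$ and the other sets $T_l$, the horizontal distance is at least $x_k/2$.
- For combs of index at most $k-4$, the vertical distance exceeds $2y_k$.
- Points of left halves, and extra worlds, satisfy $z_1\le0\le z_2\le z_1^2$. Since $2y_k\le1$, they have $|z-v_k|^2-|v_k|^2\ge z_1^2-z_2\ge0$.

Work in world $v_k$, on the event $|\xi|\le2$. By (8), there is $n$, independent of the combs, at which each of those worlds has likelihood at most $\zeta_k/2$ times the least likelihood on $T_k$. At that $n$, all likelihood ratios on $U\cup T$ are bounded. So there is $\chi_k>0$ such that any set of prior probability at most $\chi_k$ has integrated likelihood at most $\zeta_k/2$ times that least likelihood.

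Use lemma 7 to choose $N_l$ so that the right half of comb $l$ has probability at most $2^{-l}\min_{5\le k\le l+3}\chi_k$. Then, for each $k\ge5$, the exceptional worlds have probability at most $\chi_k$. If $\Pi(T_k)>\zeta_k$, it follows that $\Pi_n(T_k)>1/2$ on the event $|\xi|\le2$, so $q^{v_k}_n(T_k)>1/4$. But $v_k$ has rank 1, so it is in the frontier of the answer containing $T_k$. That contradicts proposition 1. Therefore

$$\Pi\Big(\bigcup_{l>k}T_l\Big)\le\eta_k\qquad\text{for all }k\ge4.\tag{12}$$

*The cycle.* Since $\Pi$ is a solution and $\{o\}$ is an answer, $\Pi(o)>0$. Also, $\Pi(T_j)>0$ for infinitely many $j$. Otherwise (10), (11) and dominated convergence would give $q_n^w(\{o\})\to1$ in worlds $w\in T$ close to $o$.

Choose $l$ with $q_l^o(\{o\})>0.9$. By continuity, we can choose $j$ with $\Pi(T_j)>0$ such that $q^w_l(\{o\})>0.9$ whenever $|w|\le x_j$. By (12) and countable additivity, the hypotheses of lemma 8 hold for all sufficiently large $k$. Taking $k\ge l$, we obtain $w\in T$ and $l<n<m$ such that

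$$q^w_l(\{o\})>0.9,\qquad q^w_n(T)>0.4,\qquad q^w_m(\{o\})>0.9.$$

The alternating sum for the answer $\{o\}$ exceeds $1.2$, so $\Pi$ is not $\varepsilon_0$-cycle-free. Since cycle-free solutions are progressive, that settles the first question. In the other two, $T$ is contained in the true answer, whose expected posterior falls from above $0.4$ to below $0.1$. So no such $\Pi$ exists. □

**Proof (proposition 6).** On the horizontal axis, let $u_j=\arctan j$ and $A_j=(u_j,u_{j+1}]$. Let $j$ range over the nonpositive integers, or over all integers, and let $W=\bigcup_jA_j$. The order of the indices is an Ockham order, and $u_j$ is in the frontier of $A_j$.

The length $r_j$ of $A_j$ is at most 1, and is within constant factors of $1/(1+j^2)$. So there is an absolute $b>0$ such that $r_l\ge br_j$ whenever $|l-j|\le|j|$. For $\theta\in A_i$, it follows that $|\theta-u_j|\ge br_j\min\{(|i-j|-1)_+,|j|\}$. Hence $\sum_j\exp(-|\theta-u_j|^2/(4r_j^2))$ is bounded by an absolute constant $c_1$.

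Apply lemma 6 at each $u_j$, with $r=r_j$, and sum. The result is $1=\sum_j\Pi(A_j)\le2e^8c_1\varepsilon$, which fails for small $\varepsilon$. □

**Proof (proposition 3).** ⇐: Both parts follow from proposition 4.

⇒: Suppose that $L$ is neither finite nor $\omega$. If $L$ contains a copy of $\omega+1$ or of $1+\omega^*$, assign to that copy the answers of the corresponding question in proposition 5. Assign a distinct extra world to each remaining element of $L$. Every set of extra worlds is closed in the resulting space, so this gives a regular problem of type $L$. By the proof of proposition 5, it has no $\varepsilon_0$-progressive Bayesian solution.

If $L$ contains neither, then only finitely many elements lie between any two, because every infinite linear order contains a strictly monotone sequence. So $L$ is $\omega^*$ or $\omega^*+\omega$, and proposition 6 applies. That proves part 1.

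Cycle-free solutions are progressive, so for part 2 only $L=\omega$ remains. The first question of proposition 5 settles that case. □

**Proof (proposition 7).** Let $d_1=\alpha/8$ and $d_2=1/4$. The answers are $A=\{1/2\}$ and $B=\{1/2-d_1,\ 1/2+d_2\}$. The priors with $\pi=\Pi(B)\in[\alpha,1-\alpha]$ form a compact set. So it suffices to show that, for each of them, the expected posterior of $B$ falls strictly below $\pi$ within two tosses, in some world in $B$.

Let $\bar b$ be the prior mean bias given $B$. The expected posterior of $B$ after one toss is an affine function of the true bias (cf. Hart and Rinott 2022, proposition 6). It equals $\pi$ at the overall prior mean bias, which lies strictly between the two biases in $B$. If $\bar b\ne1/2$, the function is not constant, so it is less than $\pi$ at one of them.

If $\bar b=1/2$, the variance of the bias given $B$ is $d_1d_2$. Put $s=4d_1d_2$. The Bayes factor for $B$ after two tosses is $1+s$ if they agree and $1-s$ if they differ. In world $1/2-d_1$, they agree with chance $1/2+2d_1^2$. So the expected change in the posterior of $B$ is

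$$\frac{\pi(1-\pi)\,s\,(4d_1^2-\pi s)}{1-\pi^2s^2},$$

which is negative because $d_1<\pi d_2$. □
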